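\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\w{{\bf w}}
\def\R{\mathbb{R}}

\title{Two Inputs at a Time: A Short Universality Proof for Partially Permutation Invariant Set Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sum pooling is a basic operation in graph representation learning. It is justified by a theorem of Gui et al.: a continuous function that is invariant to permutations within several groups of its arguments can be approximated by a function of one feature sum per group. While existing proofs use symmetric polynomials, injective encodings, the Stone--Weierstrass theorem or grid constructions, we give a proof that consists of one tent function and one finite subcover. The proof 1) cites no theorem beyond the elementary properties of compact sets, 2) treats scalar and vector entries, and any number of groups, in the same way, and 3) produces continuous inner functions and a Lipschitz outer function given by a min--max formula. Approximation by ReLU networks and the polynomial form of the original construction follow as corollaries.
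\end{abstract}

\section{Introduction}\label{sec:introduction}

A set function in a graph embedding model maps the vectors of a node's neighbors to the vector of the node. Neighbors of the same type have no natural order, so the function should be \emph{partially permutation invariant}. The model GESF \citep{gui2018} enforces this by summing features over the neighbors of each type and applying an outer function to the sums. Theorem~3.1 of that paper, which extends a result of \citet{zaheer2017}, says that this form approximates every continuous partially permutation invariant function on a compact set.

The known proofs establish or import considerably more than this statement needs. In this work, we give a proof that
\begin{itemize}
\item uses no polynomials, no space of orbits, and no approximation or extension theorem;
\item applies to every compact domain and to entries of any dimension, and so also covers the later vector version of the theorem \citep{gui2019};
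\item takes about half a page with all details included.
\end{itemize}

The apparent obstacle is that finitely many sums must describe all inputs simultaneously. Our key observation is that it is enough to handle \emph{two inputs at a time}. If two inputs are not rearrangements of each other, then some value occurs more often in one of them, and a narrow tent at that value counts its occurrences. A multiple of this one sum reproduces the change of the target function between the two inputs. Compactness selects finitely many such sums, and a minimum of maxima combines them.

\section{Related Work}\label{sec:relatedwork}

Universality proofs for sum pooling can be grouped by how they pass from the sums to an arbitrary continuous target. We review four approaches and then identify the ideas that we borrow.

\paragraph{Symmetric Polynomials}
Following a sketch of \citet{zaheer2017}, \citet{gui2018} approximate the target by a polynomial, average it over permutations, expand the average in products of monomial symmetric polynomials, and rewrite these in power sums. That proof is written for scalar entries. Vector entries are treated by \citet{yarotsky2018} for one group and by \citet{gui2019} for several.

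\paragraph{Injective Encodings}
A shorter approach shows that power sums determine a multiset, usually by Newton's identities, and then shows that the inverse map is continuous \citep{zaheer2017,wagstaff2022}. The outer function is the target composed with this inverse, extended beyond the image if necessary. Encodings for vectors are given by \citet{dym2022}, \citet{amir2023} and \citet{tabaghi2023}. This approach yields an exact representation, which is more than the theorem asks for.

\paragraph{Separating Algebras}
Another short approach regards a multiset as a measure and applies the Stone--Weierstrass theorem to the algebra generated by integrals of test functions. \citet{pevny2019} do this for compact spaces of measures and for their products; see \citet{bueno2021} for related results. Among earlier proofs, that of Pevn\'y and Kova\v{r}\'ik is the closest to ours, since it too separates only two inputs at a time.

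\paragraph{Quantitative Constructions}
\citet{han2019} tabulate the target on a grid and express the symmetrized cells through Ryser's formula for the permanent. They note that continuity can be restored with cutoff functions. \citet{siegel2026} obtain approximation rates for ReLU networks, including networks with several groups. These works give size bounds, which our argument does not.

\medskip
The ingredients of our proof are classical. Separating two multisets by a bump at a point where they differ is folklore, and appears for example in the discussion of Gaussian moments by \citet{amir2023}. Passing from two-point interpolation to uniform approximation by maxima and minima is the lattice argument associated with Kakutani and Krein \citep{kakutani1941,stone1948}, which \citet{anil2019} used for Lipschitz networks. The shape of our outer function comes from the extension formula of \citet{mcshane1934}, and it lets one cover of the set of pairs replace the usual two rounds of covering. Our contribution is to observe that this argument applies directly to sum pooling and leaves nothing else to prove. We are not aware of an earlier proof of the theorem along these lines.

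\section{A Universal Approximation Formula based on Pairs of Inputs}

We first state the theorem and the formula behind it. We then give two special forms that the inner and outer functions can take.

\subsection{A universal approximation formula}

An input consists of $K$ groups,
\[
\x=(\underbrace{x_{1,1},\cdots,x_{1,N_1}}_{G_1},\cdots,\underbrace{x_{K,1},\cdots,x_{K,N_K}}_{G_K}),\qquad x_{k,n}\in\R^{d_k}.
\]
We call $\y$ a \emph{rearrangement} of $\x$ if it is obtained by permuting entries within the groups. A function $f$ on a set $X$ of inputs is \emph{partially permutation invariant} if $f(\x)=f(\y)$ whenever $\x,\y\in X$ are rearrangements of each other. The set $X$ need not be a product or be closed under rearrangement. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

A first attempt is to approximate $f$ by a single sum $s(\x)=\sum_k\sum_n q_k(x_{k,n})$. This fails even for one group of two scalars: every such sum satisfies $2s(0,1)=s(0,0)+s(1,1)$, so it cannot be close to $|x_1-x_2|$ at all three of these inputs. On \emph{two} inputs, however, a single sum always matches $f$ up to a constant, and this suffices for the following theorem. All proofs are in the Supplemental Material.

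\begin{theorem}[\citealp{gui2018,gui2019}]\label{thm:main}
Let $X$ be a nonempty compact set of inputs, and let $f:X\to\R$ be continuous and partially permutation invariant. For every $\epsilon>0$ there are an integer $m$ and continuous functions $g_k:\R^{d_k}\to\R^m$, $k=1,\dots,K$, and $h:(\R^m)^K\to\R$ such that
\begin{align}\label{eq:main}
\left|f(\x)-h\left(\sum_{n=1}^{N_1}g_1(x_{1,n}),\cdots,\sum_{n=1}^{N_K}g_K(x_{K,n})\right)\right|<\epsilon\qquad\forall\x\in X.
\end{align}
\end{theorem}

The original statement does not mention the regularity of $h$ and $g_k$. We require them to be continuous and defined everywhere, since the original proof provides this and the application to learning depends on it \citep{wagstaff2022}. Our approximant is
\begin{align}\label{eq:formula}
F(\x)=\min_{\y\in X}\ \max_{1\le j\le m}\ \big(f(\y)+s_j(\x)-s_j(\y)\big),
\end{align}
where each $s_j$ is a multiple of a tent function summed over one group.

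\subsection{Special forms of the model}

The next two statements go beyond Theorem~\ref{thm:main} and are not used in its proof.

\paragraph{ReLU networks}
In GESF the inner and outer functions are neural networks. Formula~\eqref{eq:formula} gives such networks directly, without a universal approximation theorem for neural networks.

\begin{corollary}\label{cor:relu}
In Theorem~\ref{thm:main}, the functions $h$ and $g_k$ can be chosen to be finite ReLU networks.
\end{corollary}

\paragraph{Power sums}
The proof of \citet{gui2018} produces particular polynomials, although their theorem does not claim this. These can be recovered as well.

\begin{corollary}\label{cor:poly}
If all $d_k=1$, then \eqref{eq:main} holds with $g_k(u)=(u,u^2,\cdots,u^{N_k})$ and a polynomial $h$ on $\R^{N_1+\cdots+N_K}$.
\end{corollary}

Only this last corollary uses the Weierstrass theorem, whose classical form is its special case $K=N_1=1$.

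\section{Comparison with Earlier Proofs}

Table~\ref{tab:compare} lists what each approach uses to reach Theorem~\ref{thm:main}, apart from elementary facts about compactness and continuity.

\begin{table}[!htp]
\centering
\caption{Ingredients of Proofs of Theorem~\ref{thm:main}}
\label{tab:compare}
{\small
\begin{tabular}{@{}lp{5.2cm}p{6.2cm}@{}}
\toprule
Approach & Fact about sums & Passage to a continuous target\\
\midrule
Symmetric polynomials & Power sums generate all invariant polynomials & Weierstrass theorem; averaging over permutations\\[2pt]
Injective encodings & One finite list of sums separates all multisets of a given size & Continuity of the inverse; Tietze extension or Weierstrass theorem\\[2pt]
Separating algebras & Some sum separates two given multisets & Space of measures or orbits; Stone--Weierstrass theorem\\[2pt]
Grids & Ryser's formula & Tabulation; smoothing of indicators\\[2pt]
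\textbf{This paper} & Some sum separates two given multisets & One finite subcover and formula~\eqref{eq:formula}\\
\bottomrule
\end{tabular}
}
\end{table}

The shortest earlier proofs are those by injective encodings and by separating algebras. Compared with the first, we need no injective encoding, and so there is nothing to invert or extend. In fact, sums of finitely many piecewise linear features such as ours cannot separate all multisets \citep[Proposition~4.1]{amir2023}. Compared with the second, we keep the easy separation step and remove the appeal to Stone--Weierstrass. The standard proof of that theorem approximates the absolute value by polynomials, deduces that the closure of an algebra is a lattice, and then covers the space twice. Here the outer function may take maxima and minima itself, so the first two steps disappear, and the third becomes a single cover.

\section{Conclusion and Future Work}

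The universality of sum pooling over several groups follows from counting one value in two inputs and taking a finite subcover. The proof of Theorem~\ref{thm:main} uses only distances between entries, so it also works for entries in arbitrary metric spaces. It gives no bound on the number $m$ of tents. A question for future work is whether a careful choice of the subcover can recover the known approximation rates.

\newpage
\begin{center}
{\Huge\bf Supplemental Material}
\end{center}
\vspace{6mm}
\appendix
\refstepcounter{section}

The proof of Theorem~\ref{thm:main} consists of Lemma~\ref{lem:pair} and the covering argument after it. It adapts the classical ideas credited in Section~\ref{sec:relatedwork}, but assumes none of the results cited there.

\begin{definition}[Additive Functions]
A function $s$ of the input is \emph{additive} if
\[
s(\x)=\sum_{k=1}^K\sum_{n=1}^{N_k}q_k(x_{k,n})
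\]
for some continuous functions $q_k:\R^{d_k}\to\R$.
\end{definition}

\begin{lemma}\label{lem:pair}
Let $f:X\to\R$ be partially permutation invariant. For each pair $\x,\y\in X$ there is an additive function $s$ with $s(\x)-s(\y)=f(\x)-f(\y)$.
\end{lemma}

\begin{proof}
If $\y$ is a rearrangement of $\x$, take $s=0$. Otherwise, for some $k$, some point $a$ occurs $\mu$ times in group $k$ of $\x$ and $\nu\neq\mu$ times in group $k$ of $\y$. Choose $r>0$ such that $\|b-a\|\ge r$ for every entry $b\ne a$ of these two groups. The additive function
\[
t(\w)=\sum_{n=1}^{N_k}\max\{0,\ r-\|w_{k,n}-a\|\}
\]
satisfies $t(\x)-t(\y)=(\mu-\nu)r\neq0$, so a scalar multiple of $t$ serves as $s$.
\end{proof}

\begin{example}
Let $f(x_1,x_2)=|x_1-x_2|$, $\x=(0,1)$ and $\y=(\frac12,\frac12)$. With $a=0$ and $r=\frac12$ we get $t(\x)=\frac12$ and $t(\y)=0$. Since $f(\x)-f(\y)=1$, we take $s=2t$.
\end{example}

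\noindent\textbf{Proof of Theorem~\ref{thm:main}}
\begin{proof}
By Lemma~\ref{lem:pair}, the relatively open sets
\[
U_s=\{(\x,\y)\in X\times X:\ f(\y)+s(\x)-s(\y)>f(\x)-\epsilon\},\qquad s\text{ additive},
\]
cover the compact set $X\times X$. Take a finite subcover $U_{s_1},\dots,U_{s_m}$, write $s_j(\x)=\sum_k\sum_n q_{k,j}(x_{k,n})$, and define
\[
g_k=(q_{k,1},\cdots,q_{k,m}),\qquad
h(z_1,\cdots,z_K)=\min_{\y\in X}\ \max_{1\le j\le m}\Big(f(\y)+\sum_{k=1}^K z_{k,j}-s_j(\y)\Big).
\]
The minimum is attained because $X$ is compact. Each expression in parentheses is $1$-Lipschitz in $(z_1,\cdots,z_K)$, and hence so is $h$. Substituting $z_k=\sum_n g_k(x_{k,n})$ in $h$ gives
\[
F(\x)=\min_{\y\in X}\ \max_{1\le j\le m}\ \big(f(\y)+s_j(\x)-s_j(\y)\big).
\]
The choice $\y=\x$ shows that $F(\x)\le f(\x)$. For every $\y\in X$, the pair $(\x,\y)$ lies in some $U_{s_j}$, so the maximum exceeds $f(\x)-\epsilon$. Thus $f(\x)-\epsilon<F(\x)\le f(\x)$ for all $\x\in X$.
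\end{proof}

The theorem is now proved. The remaining arguments concern only the two special forms.

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:relu}}
\begin{proof}
Form the cover using only the functions $s$ constructed in Lemma~\ref{lem:pair}. Each $q_{k,j}$ is then a multiple, possibly zero, of a tent $u\mapsto\max\{0,r-\|u-a\|\}$. Put
\[
F_{\y}(\x)=\max_j\big(f(\y)+s_j(\x)-s_j(\y)\big).
\]
We have shown that $F_{\y}>f-\epsilon$ on $X$ for every $\y\in X$. Since $F_{\y}(\y)=f(\y)$, the relatively open sets $\{\x\in X:F_{\y}(\x)<f(\x)+\epsilon\}$ cover $X$. Let $Y\subset X$ index a finite subcover. Then $|f-\min_{\y\in Y}F_{\y}|<\epsilon$ on $X$, so \eqref{eq:main} still holds when the minimum defining $h$ is restricted to $Y$.

Now $h$ and the $g_k$ are finite compositions of affine maps, maxima, minima and absolute values. With $\sigma(u)=\max\{0,u\}$, the identities
\[
u=\sigma(u)-\sigma(-u),\qquad |u|=\sigma(u)+\sigma(-u),
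\]
\[
\max\{u,v\}=u+\sigma(v-u),\qquad \min\{u,v\}=u-\sigma(u-v)
\]
turn them into ReLU networks.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:poly}}
\begin{proof}
We use the classical generating function behind Newton's identities. For real $u_1,\dots,u_N$ with power sums $p_i=\sum_n u_n^i$, and for all small $\tau$, the series for the logarithm gives
\[
\prod_{n=1}^N(1-\tau u_n)=\exp\Big(-\sum_{i\ge1}\frac{p_i\tau^i}{i}\Big).
\]
The coefficients of $\tau^0,\dots,\tau^N$ on the right depend only on $p_1,\dots,p_N$. These $N$ sums therefore determine the polynomial on the left. Reversing its $N+1$ coefficients gives $\prod_n(\tau-u_n)$, so they determine the $u_n$ up to order.

Consequently, in Lemma~\ref{lem:pair} we may take $t(\w)=\sum_n w_{k,n}^i$ for some $1\le i\le N_k$. Run the proof of Theorem~\ref{thm:main} with these functions and with tolerance $\epsilon/2$. Each $s_j(\x)$ is then a multiple of one coordinate of
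\[
P(\x)=\Big(\sum_{n=1}^{N_k}x_{k,n}^i\Big)_{1\le k\le K,\ 1\le i\le N_k},
\]
so \eqref{eq:formula} has the form $F=H\circ P$ with $H$ Lipschitz on $\R^{N_1+\cdots+N_K}$. The Weierstrass theorem states that every continuous real function on a compact subset of a Euclidean space is a uniform limit of polynomials \citep{stone1948}. Choose a polynomial $h$ within $\epsilon/2$ of $H$ on the compact set $P(X)$. Then $|f-h\circ P|<\epsilon$ on $X$.
\end{proof}

\end{document}
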